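# When Is the Gaussian Field Strictly Hardest to Scan and Predict?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav and Weissman showed that, under squared error, no stationary field is harder to scan and predict than the Gaussian field with the same spectrum, and asked whether the Gaussian field is strictly hardest. We consider mixing fields on $\mathbb Z^d$ whose spectral density $f$ has an integrable reciprocal. The answer is shown to be affirmative unless $f$ is a *cascade*, namely, a finite product of one-dimensional autoregressive spectra along lattice directions. For any other $f$ there are two raster scans such that every non-Gaussian field can be predicted strictly better than linearly along one of them. No linear model, no condition on conditional variances, and no moment beyond the second is assumed. Conversely, for every cascade we construct a mixing non-Gaussian field on which no data-independent scan improves on the Gaussian loss. In one dimension it follows that linearity of the best forward and backward predictors characterizes the Gaussian process exactly when the spectrum is not autoregressive of finite order. Noisy observations and non-mixing fields are also treated.

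## 1 Introduction

Predictive coders for images and speech are commonly designed from second-order statistics, and use a linear predictor along a raster scan. For Gaussian data nothing is lost by doing so. Merhav and Weissman [1] proved that no *scandictor*, that is, no scheme which sequentially chooses the next site and predicts its value, improves on this design for a stationary Gaussian field. The same design incurs the same loss on every field with that spectrum, so the Gaussian field is a hardest one. Whether it is strictly hardest is the second open problem of [1, Section 7]. The problem amounts to asking for a converse to Wiener–Kolmogorov theory: if linear prediction cannot be beaten, must the data be Gaussian?

For a single scan the answer is plainly negative, since a minimum-phase filter can be driven by any i.i.d. noise. It is the freedom to choose the scan that gives the question its content. Even then there are two evident obstructions. A Gaussian field multiplied by an independent random amplitude is as hard as a Gaussian one, so we assume mixing. A non-Gaussian i.i.d. field is as hard as Gaussian white noise, so some spectra must be excluded. We show that very few need to be.

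In Section 3 we compare two raster scans, one of which reverses the other within each line, plane, or higher-dimensional layer. If their innovations remain correlated at arbitrarily large lags, then linear prediction is optimal for both only when the field is Gaussian. In Section 4 we show that such a pair of scans exists unless the spectrum is a cascade. This covers, for example, long-memory spectra, positive rational spectra with a nontrivial moving-average part, and the nearest-neighbor Gauss–Markov spectrum on $\mathbb Z^2$.

In Section 5 we construct, for each cascade, a non-Gaussian field which is as hard as the Gaussian one for all data-independent scans. For these scans the dichotomy is therefore exact. For data-dependent scans, strict hardness holds a fortiori outside the cascades. Among the cascades, however, we settle the data-dependent question only for flat and first-order spectra.

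Earlier characterizations of this kind assume considerably more. Rosenblatt [4] and Cambanis and Fakhre-Zakeri [5] studied linearity of the best predictor, and Weiss [6] studied time reversibility, for linear filters driven by *independent* noise. The closest precursor of our one-dimensional result is due to Slud [7]. He showed that a stationary process whose linear prediction residuals of all orders $k\ge m$ are *independent* of the regressors is Gaussian, degenerate, or $m$-step Markov. Bryc and Plucińska [8] characterized Gaussian sequences by linear regressions together with *constant conditional variances*, and Hardin [9] treated the case where *all* regressions within the linear span are linear. We assume only that two conditional means are linear, and derive constant variances and independence. Non-Gaussian Markov chains with linear regressions, which belong to the simplest exceptional case, are studied in [11]. Universal and noisy scandiction were developed in [2, 3].

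Section 2 fixes the setting and states the main result, which is proved in Sections 3–5. Section 6 deals with time series, noisy data, and non-mixing fields. Section 7 lists what remains open.

## 2 Notation, Definitions, and the Main Result

Fix $d\ge1$. By a *field* we mean a real, strictly stationary $X=\{X_t\}_{t\in\mathbb Z^d}$ with zero mean, finite variance, and a spectral density $f$. Thus $EX_sX_t=\int e_{s-t}f$, where $e_t(\lambda)=e^{i\langle t,\lambda\rangle}$ and integrals over tori are normalized. Except in subsection 6.B we assume $\log f\in L^1$, and we put
$$\sigma_f^2=\exp\int\log f .$$
The shifts are denoted by $\theta_t$. The field is *mixing* if $\mathrm{Cov}(g\circ\theta_t,g')\to0$ as $|t|\to\infty$ for all bounded measurable functions $g,g'$ of $X$. By truncation this extends to integrable $g'$. We write $\mathcal H(B)$ for the closed linear span of $\{X_t\}_{t\in B}$, and $\mathcal H=\mathcal H(\mathbb Z^d)$.

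### A. Scans and Innovations

A scandictor for a finite set $V$ visits each site once. It chooses the next site, and a prediction of its value, as measurable functions of the values already seen. The *scandictability* $U(X)$ is the limit, over growing cubes, of the infimal expected squared error per site. We define $U_0(X)$ in the same way, with the order of the sites fixed in advance and the predictors still arbitrary. Both limits exist by the sub-additivity argument of [1, Theorem 1].

A *raster order* $S$ is the lexicographic order with respect to a basis of $\mathbb Z^d$, the first coordinate being dominant. Given $S$, let $\mathcal F_t$ be generated by $\{X_s:s<t\}$, let $\Pi_t$ be the projection onto $\mathcal H(\{s<t\})$, and set
$$W_t=(X_t-\Pi_tX_t)/\sigma_f,\qquad D_S(X)=E\big(X_0-E[X_0|\mathcal F_0]\big)^2 .$$
We use the following results of Helson and Lowdenslager [12].

**Fact 1** *For every raster order:*

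1. *$\{W_t\}$ is an orthonormal basis of $\mathcal H$, and $X_t=\sum_{s\le0}h_sW_{t+s}$, where $h_0=\sigma_f$ and $h=\sum h_se_s$ satisfies $|h|^2=f$.*
2. *If the Fourier coefficients of $g\in L^2$ vanish outside $\{s\le0\}$, then $\int\log|g|^2\ge\log|\int g|^2$.*

Scanning in the order $S$, and predicting from a large finite window of the past, shows that
$$U(X)\le U_0(X)\le D_S(X)\le\sigma_f^2. \tag{1}$$
The last inequality is an equality if and only if $E[W_0|\mathcal F_0]=0$. For Gaussian $X$ all four quantities coincide [1, Theorem 16].

### B. The Dichotomy

**Definition 1** *A spectral density is a* cascade *if*
$$f(\lambda)=\sigma_f^2\prod_{j=1}^J\big|p_j(e^{i\langle u_j,\lambda\rangle})\big|^{-2}, \tag{2}$$
*where $0\le J<\infty$, $u_j\in\mathbb Z^d\setminus\{0\}$, and each $p_j$ is a real polynomial with $p_j(0)=1$ and no zeros in the closed unit disc.*

**Theorem 1** *Let $f$ and $1/f$ be integrable.*

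*(a) If $f$ is not a cascade, there are two raster orders $S,S'$, depending only on $f$, such that every mixing non-Gaussian field with spectral density $f$ satisfies*
$$U(X)\le U_0(X)\le\min\{D_S(X),D_{S'}(X)\}<\sigma_f^2 .$$

*(b) If $f$ is a cascade, there is a mixing non-Gaussian field with spectral density $f$ and $U_0(X)=\sigma_f^2$. In particular, its best predictor is linear in every raster order.*

Integrability of $1/f$ is Kolmogorov's minimality condition: $X_0$ is not in the closed span of the other values.

For a cascade, $1/f$ is a trigonometric polynomial. The converse holds for $d=1$ but fails in higher dimensions. Consider
$$1/f=1-2a(\cos\lambda_1+\cos\lambda_2),\qquad 0<|a|<1/4 .$$
Under (2), the convex hull of the frequencies of $1/f$ is a sum of segments parallel to the $u_j$ of the nonconstant factors. Here this would force those $u_j$ to be parallel to $(1,\pm1)$, and $(1,0)$ could not be a frequency. Hence part (a) applies to this spectrum.

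## 3 Two Scans that Force Gaussianity

Let $S$ be the raster order of a basis, and let $\Gamma\neq\{0\}$ be the subgroup spanned by a final segment of that basis. Negating the vectors of this segment gives a second raster order $S'$. It visits the cosets of $\Gamma$ in the same order as $S$, and reverses $S$ within each coset. We call $(S,S')$ a *reversal pair*. Primes mark objects associated with $S'$, and inequalities between sites always refer to $S$. Put
$$\beta_t=E[W'_0W_t],\qquad t\in\Gamma .$$

**Definition 2** *The pair is* linked *if for every $t_0\in\Gamma$ there is $t\in\Gamma$ with $t>t_0$ and $\beta_t\ne0$.*

This property depends only on $f$. It is symmetric in $S$ and $S'$, since $E[W_0W'_{-t}]=\beta_t$. The next theorem does not require $1/f\in L^1$.

**Theorem 2** *Let $(S,S')$ be linked and let $X$ be mixing. If $D_S(X)=D_{S'}(X)=\sigma_f^2$, then $X$ is Gaussian.*

The idea is to compute a mixed moment of $W_t$ and $W'_0$ twice, once in each order. For second moments, this shows that the two innovations have the same conditional variance given the data between them, however small $\beta_t\neq0$ may be. By mixing, the conditional variance must then be constant. For each higher moment the computation gives two equations, and only the Gaussian value satisfies both.

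Let $\mathrm{He}_k$ be the monic Hermite polynomials of the standard normal law. We say that $(P_k)$ holds if
$$E[\mathrm{He}_j(W_0)|\mathcal F_0]=E[\mathrm{He}_j(W'_0)|\mathcal F'_0]=0,\qquad 1\le j\le k .$$
The hypothesis on $D_S$ and $D_{S'}$ is $(P_1)$. Under it, every finite subfamily of $\{W_t\}$, listed in order, is a martingale difference sequence. The inequalities of Burkholder [13] and Minkowski then give
$$\|\xi\|_p\le C_p\|W_0\|_p\|\xi\|_2,\qquad \xi\in\mathcal H,\quad p\ge2. \tag{3}$$

**Lemma 3** *Let $k\ge2$, and assume $(P_{k-1})$ and $W_0,W'_0\in L^k$. Let $s,t\in\Gamma$ and $\beta=\beta_{t-s}$. Let $g$ be bounded and measurable with respect to both $\mathcal F_t$ and $\mathcal F'_s$. Then $A=E[g\,\mathrm{He}_k(W_t)]$ and $A'=E[g\,\mathrm{He}_k(W'_s)]$ satisfy*
$$\beta A=\beta^{k-1}A',\qquad \beta A'=\beta^{k-1}A. \tag{4}$$

*Proof:* For $\xi\in\mathcal H$ put $\xi^{[k]}=\|\xi\|_2^k\,\mathrm{He}_k(\xi/\|\xi\|_2)$. This is a polynomial in $\xi$ and $\|\xi\|_2^2$, and $(b\xi)^{[k]}=b^k\xi^{[k]}$ for real $b$. For a finite sum $\xi=\sum c_rW_r$, the generating function of the Hermite polynomials gives the algebraic identity
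$$\xi^{[k]}=k!\sum_{\sum j_r=k}\ \prod_r\frac{c_r^{j_r}\,\mathrm{He}_{j_r}(W_r)}{j_r!}.$$
In each term let $r$ be the largest site with $j_r>0$. The terms with $r<t$ add up to $(\Pi_t\xi)^{[k]}$. If $r\ge t$ and $j_r<k$, the term multiplied by $g$ has zero mean, by conditioning on $\mathcal F_r$. Hence
$$E[g\,\xi^{[k]}]=E[g\,(\Pi_t\xi)^{[k]}]+\sum_{r\ge t}c_r^k\,E[g\,\mathrm{He}_k(W_r)]. \tag{5}$$
By (3) and $k\geq2$, both sides are continuous on $\mathcal H$. Thus (5) holds for all $\xi\in\mathcal H$.

Take $\xi=aW_t+bW'_s$. Then $c_t=a+\beta b$, and every other coefficient is a constant multiple of $b$. Equation (5) and its counterpart for $S'$ give
$$A(a+\beta b)^k+Bb^k=E[g\,\xi^{[k]}]=A'(b+\beta a)^k+B'a^k,$$
where $B,B'$ do not depend on $a,b$. Comparing the coefficients of $a^{k-1}b$ and of $ab^{k-1}$ yields (4). □

The next lemma supplies the moments. Its tail comparison is modelled on the integrability arguments of Bryc [10, Chapter 6].

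**Lemma 4** *If $(P_2)$ holds and $0<|\beta_t|<1$ for some $t$, then every element of $\mathcal H$ has moments of all orders.*

*Proof:* Write $W=W_t$, $W'=W'_0$ and $\beta=\beta_t$. Expand
$$W'=\beta W+\zeta_-+\zeta_+,\qquad W=\beta W'+\zeta'_-+\zeta'_+ .$$
Here $\zeta_-$ and $\zeta_+$ collect the $S$-innovations before and after $t$, and $\zeta'_\pm$ collect the $S'$-innovations before and after $0$ in $S'$. All four have norm at most one. Let
$$N(y)=\sup\{\Pr(|\xi|>y):\xi\in\mathcal H,\ \|\xi\|_2\le1\}.$$
By $(P_2)$ we have $E[W^2|\zeta_-]=1$ and $E[\zeta_+^2|W]\le1$, and likewise for the primed variables. By the conditional Chebyshev inequality, each of the four events
$$\{|W|>y,\ |\zeta_\pm|>y\},\qquad\{|W'|>y,\ |\zeta'_\pm|>y\}$$
has probability at most $N(y)/y^2$.

Let $y=\delta x$, where $\delta=\min\{|\beta|/3,(1-\beta^2)/4\}$. Suppose that $|W|>x$ and that none of the four events occurs. Then $|\zeta_\pm|\le y$, so $|W'|>|\beta|x-2y\ge y$, and therefore $|\zeta'_\pm|\le y$. Substituting the first expansion into the second gives $(1-\beta^2)|W|\le4y\le(1-\beta^2)x$, a contradiction. Consequently
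$$\Pr(|W|>x)\le4N(\delta x)/(\delta x)^2 .$$
If $W\in L^p$ with $p\geq2$, then $N(y)=O(y^{-p})$ by (3), and the last bound gives $W\in L^{p+1}$. Induction from $p=2$, followed by (3), completes the proof. □

*Proof of Theorem 2:* Choose $t_n\in\Gamma$, eventually exceeding every element of $\Gamma$, with $\beta_{t_n}\ne0$. Then $|t_n|\to\infty$. Since $\sum\beta_t^2\le1$ and infinitely many terms are nonzero, $|\beta_{t_n}|<1$.

Let $g$ be a bounded function of finitely many $X_a$ with $a<0$. Then $g_n=g\circ\theta_{t_n}$ is $\mathcal F_{t_n}$-measurable. For large $n$ it is also $\mathcal F'_0$-measurable. Indeed, if $a\notin\Gamma$ then $t_n+a$ lies in a coset preceding $\Gamma$, and if $a\in\Gamma$ then eventually $t_n+a>0$. In both cases $t_n+a$ precedes $0$ in $S'$.

*Step 1.* By stationarity and Lemma 3 with $k=2$, for large $n$,
$$E[g\,(W_0^2-1)]=E[g_n\,((W'_0)^2-1)].$$
The right side tends to zero by mixing, so the left side vanishes. Since $g$ is arbitrary, $E[W_0^2|\mathcal F_0]=1$. Exchanging the two orders establishes $(P_2)$.

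*Step 2.* By Lemma 4 all moments are finite. Let $k\ge3$ and assume $(P_{k-1})$. For $0<|\beta|<1$ the only solution of (4) is $A=A'=0$. Applying this to $g_n$ for one large $n$ gives $E[g\,\mathrm{He}_k(W_0)]=0$. By symmetry, $(P_k)$ follows.

Thus, conditionally on any event of $\mathcal F_0$ of positive probability, $W_0$ has the moments of the standard normal law. That law is determined by its moments, so $W_t$ is standard normal and independent of $\mathcal F_t$. Hence $\{W_t\}$ is i.i.d. Gaussian, and $X$ is Gaussian by Fact 1. □

*Remark:* Mixing was used only in Step 1.

## 4 Spectra with No Linked Pair

Theorem 1(a) follows from (1), Theorem 2, and the next result, which concerns only the spectrum.

**Theorem 5** *If $f,1/f\in L^1$ and no reversal pair is linked, then $f$ is a cascade.*

We assume these hypotheses throughout the section. Let $R=1/f$ and let $c_t$ be the Fourier coefficients of $\log R$. Call a nonzero subgroup $\Gamma$ *primitive* if it is spanned by part of a basis. In coordinates adapted to such a basis, write a point of the torus as $(z,w)$, where $w$ corresponds to $\Gamma$, and set
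$$R_\Gamma(w)=\exp\int\log R(z,w)\,dz .$$
For $\Gamma=\mathbb Z^d$ this means $R_\Gamma=R$. The Fourier coefficients of $\log R_\Gamma$ are $\{c_t\}_{t\in\Gamma}$, so $R_\Gamma$ does not depend on the adapted basis. By Jensen's inequality, both $R_\Gamma$ and $1/R_\Gamma$ are integrable.

We first show that every $R_\Gamma$ is a polynomial. This will then confine the support of $\{c_t\}$ to finitely many lines.

**Lemma 6** *For every primitive $\Gamma$, the function $R_\Gamma$ is a trigonometric polynomial.*

*Proof:* Take a reversal pair with subgroup $\Gamma$, and let $L$ be the union of the cosets preceding $\Gamma$. The sets $L$ and $L\cup\Gamma$ are initial segments of both orders. By Fact 1, each of $\{W_t\}_{t\in\Gamma}$ and $\{W'_t\}_{t\in\Gamma}$ is therefore an orthonormal basis of $\mathcal H(L\cup\Gamma)\ominus\mathcal H(L)$.

For $t\in\Gamma$, the component of $X_t$ orthogonal to $\mathcal H(L)$ is
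$$\tilde X_t=\sum_{s\in\Gamma,\ s\le0}h_sW_{t+s}.$$
As a field on $\Gamma$, it has spectral density $|g|^2$, where $g(w)=\int h(z,w)\,dz$. The second item of Fact 1, applied to $h(\cdot,w)$, gives $\log|g|^2\le-\log R_\Gamma$ almost everywhere. Applied to $g$, it gives
$$\int\log|g|^2\ge\log h_0^2=-\int\log R_\Gamma .$$
Hence $|g|^2=1/R_\Gamma$.

Since the pair is not linked, there is $t_0\in\Gamma$ such that $W'_0$ lies in the closed span of $\{W_t:t\in\Gamma,\ t\le t_0\}$. Projecting away from $\mathcal H(L)$, we see that it lies in the closed span of $\{\tilde X_t:t\le t_0\}$. By its definition it also lies in the closed span of $\{\tilde X_t:t\ge0\}$.

Let $q$ be the image of $W'_0$ under the isometry $\tilde X_t\mapsto e_t$ into $L^2(1/R_\Gamma)$. Because $R_\Gamma\in L^1$, convergence in this space implies convergence in $L^1$. So the Fourier coefficients of $q$ vanish outside $\{0\le t\le t_0\}$, a set on which the dominant coordinate of $\Gamma$ is bounded.

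Orthonormality of the images $e_tq$ of $W'_t$, $t\in\Gamma$, means that $|q|^2=R_\Gamma$. Hence the dominant coordinate is bounded on the frequencies of $R_\Gamma$. Permuting the basis of $\Gamma$ bounds every coordinate. □

**Lemma 7** *The set $\{t:c_t\ne0\}$ is contained in finitely many lines through the origin.*

*Proof:* We may assume that $d\ge2$ and that $R$ is not constant. By Lemma 6, $R$ has a finite set $T$ of frequencies. Let $u\neq0$ be a lattice vector not parallel to any nonzero difference of elements of $T$. It suffices to show that $c_u=0$.

The integer functionals vanishing at $u$ form a lattice of rank $d-1$, which is not covered by finitely many sublattices of lower rank. We can therefore choose a surjective homomorphism $\pi:\mathbb Z^d\to\mathbb Z$ which vanishes at $u$ and is injective on $T$. Let $\Gamma=\ker\pi$, and let $\Lambda$ be the ring of complex Laurent polynomials in $w$. In adapted multiplicative coordinates,
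$$R(z,w)=\sum_{j=-m}^m r_j(w)z^j,\qquad m\ge1,\quad r_j\in\Lambda .$$
By the injectivity of $\pi$ on $T$, the coefficients $r_{\pm m}$ are nonzero monomials, and hence units of $\Lambda$.

For fixed $w$ on the torus, the Fejér–Riesz factorization gives
$$R(z,w)=a\prod_{i=1}^m|1-\eta_iz|^2,\qquad a>0,\quad 0<|\eta_i|\le1 .$$
Integrating the logarithm shows that $a=R_\Gamma(w)$. Comparing coefficients of $z^m$,
$$1/R_\Gamma(w)=(-1)^m\,r_m(w)^{-1}\,\eta_1\cdots\eta_m. \tag{6}$$
The $\eta_i$ are $m$ of the roots $\eta_1,\dots,\eta_{2m}$, counted with multiplicity, of the polynomial $y^mR(1/y,w)/r_{-m}(w)$. This polynomial is monic and has coefficients in $\Lambda$. By the theorem on symmetric polynomials, the same is true of
$$\Phi(y)=\prod_{I\subset\{1,\dots,2m\},\,|I|=m}\Big(y-(-1)^m r_m^{-1}\prod_{i\in I}\eta_i\Big).$$

By (6), $\Phi(1/R_\Gamma)=0$, and by Lemma 6, $R_\Gamma\in\Lambda$. Multiplying by $R_\Gamma^{\deg\Phi}$ gives $1+R_\Gamma Q=0$ for some $Q\in\Lambda$. This holds almost everywhere on the torus, and hence identically. So $R_\Gamma$ is a unit of $\Lambda$, that is, a monomial. Being positive, it is constant. Since $u\in\Gamma$, we conclude that $c_u=0$. □

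*Proof of Theorem 5:* Let $u_1,\dots,u_J$ be primitive vectors spanning the distinct lines of Lemma 7. Comparing Fourier coefficients,
$$\log R=c_0+\sum_j\big(\log R_{\mathbb Zu_j}-c_0\big).$$
By Lemma 6, each $R_{\mathbb Zu_j}$ is a nonnegative, even trigonometric polynomial in $\langle u_j,\lambda\rangle$. It has no zeros, since its reciprocal is integrable. By Fejér–Riesz it is a positive multiple of $|p_j(e_{u_j})|^2$, with $p_j$ as in Definition 1. Since $\int\log|p_j|^2=0$, the constant in the resulting expression for $f$ is $\sigma_f^2$. □

## 5 The Case of Cascade Spectra

Let $f$ be a cascade, scaled so that $\sigma_f=1$, and choose $\kappa$ with $1/\kappa\le f\le\kappa$. For finite $V$, let $\gamma_V$ be the density on $\mathbb R^V$ of the Gaussian field with spectrum $f$. Its covariance matrix $\Sigma_V$ has eigenvalues in $[1/\kappa,\kappa]$. For $t\notin B$, let $v(t|B)\in[1/\kappa,\kappa]$ be the error variance of the best linear predictor of site $t$ from the sites of $B$.

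If $t$ is last in $V$ for some raster order, then $v(t|V\setminus\{t\})\ge1$ by Fact 1. In particular,
$$\det\Sigma_V\ge1. \tag{7}$$
Call a finite set *convex* if it contains all lattice points of its convex hull.

### A. Construction of the Field

The product form (2) is used through the following lemma.

**Lemma 8** *There is a finite, nonempty, convex $K$ such that $v(t|K\setminus\{t\})\le1$ for every $t\in K$.*

*Proof:* Let $n_j=\deg p_j$ and consider the polytope $Z=\sum_j[0,n_j]u_j$. Each vertex $y$ of $Z$ is the unique maximizer of a linear functional $\ell$ that vanishes on no $u_j$. With $\epsilon_j=-\operatorname{sign}\ell(u_j)$ we have $Z-y=\sum_j[0,n_j]\epsilon_ju_j$. The trigonometric polynomial $\prod_jp_j(e_{\epsilon_ju_j})$ has constant term $1$, frequencies in $Z-y$, and squared modulus $1/f$. Hence $v(t|B)\le1$ whenever $B$ contains all lattice points of $t-y+Z$ other than $t$.

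Let $K=((d+1)Z)\cap\mathbb Z^d$. By Carathéodory's theorem, for $t\in K$ the point $t/(d+1)$ is a convex combination of at most $d+1$ vertices of $Z$. One of them, $y$, has weight at least $1/(d+1)$. Then $t-y\in dZ$, and so $t-y+Z\subset(d+1)Z$. □

Choose nonzero smooth functions $b_t$, $t\in K$, on $\mathbb R$, with pairwise disjoint compact supports and
$$\int x^jb_t(x)\,dx=0,\qquad 0\le j\le7. \tag{8}$$
Eighth derivatives of bump functions will do. Let
$$\phi(x)=\frac{\prod_{t\in K}b_t(x_t)}{\gamma_K(x)},$$
with the $b_t$ scaled so that $|\phi|\le1$. Let $\phi_s$ be the same function applied to the sites of $K+s$. Disjointness of the supports gives
$$\phi_s\phi_{s'}=0\quad\text{if } s\ne s' \text{ and } (K+s)\cap(K+s')\ne\emptyset. \tag{9}$$
For $0<\varepsilon\le1/2$ and finite $V$ define, in the manner of a Riesz product,
$$\mu_V=\gamma_V\prod_{s:\,K+s\subset V}(1+\varepsilon\phi_s). \tag{10}$$
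Below, $c$ and $C$ denote positive constants depending only on $f$ and $\phi$. The following is proved in the Appendix.

**Proposition 9** *For all sufficiently small $\varepsilon$ there is a mixing non-Gaussian field $X$, with spectral density $f$, whose density on each finite convex $V$ is $\mu_V$. Every finite linear combination $\xi$ of its values satisfies $E\xi^4\le C(E\xi^2)^2$.*

### B. A Lower Bound for Every Order

A scan can profit from the factor $1+\varepsilon\phi_s$ only if it completes $K+s$ with a linear prediction error different from $1$. But the product of the linear errors does not depend on the scan, so unequal errors increase their sum. We show that for small $\varepsilon$ this cost exceeds the profit.

*Proof of Theorem 1(b):* Let $X$ be as in Proposition 9. Fix a cube $V$ and any order $t_1,\dots,t_n$ of its sites. Let $m_i$ be the best linear predictor at step $i$ and $v_i$ its error variance. Put
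$$\xi_i=(X_{t_i}-m_i)/\sqrt{v_i},\qquad a_i=E[\xi_i|X_{t_1},\dots,X_{t_{i-1}}].$$
The least expected total loss in this order is $\mathcal L=\sum v_i(1-Ea_i^2)$. We have $\sum\log v_i\ge0$ by (7), and $v-1-\log v\ge c(v-1)^2$ on $[1/\kappa,\kappa]$. Therefore
$$\mathcal L\ge n+c\sum_i(v_i-1)^2-\kappa\sum_iEa_i^2. \tag{11}$$

Let $\gamma_i$ and $\mu_i$ be the conditional densities at step $i$ under $\gamma_V$ and $\mu_V$. Let $J_i$ be the set of $s$ such that $K+s\subset V$ and $t_i$ is the last scanned site of $K+s$. Then $|J_i|\le|K|$, and by (9),
$$G_i:=\prod_{s\in J_i}(1+\varepsilon\phi_s)=1+\varepsilon\sum_{s\in J_i}\phi_s\in[\tfrac12,\tfrac32].$$
With the earlier values held fixed, define
$$M_i=\int G_i\gamma_i\,dx_{t_i},\qquad \nu_i=\frac{G_i\gamma_i}{M_i},\qquad I_{s,j}=\int\phi_s\,\xi_i^{\,j}\,\gamma_i\,dx_{t_i}\quad(s\in J_i,\ j=0,1).$$
Since $\prod\mu_i=\mu_V=\prod M_i\nu_i$, the relative entropies satisfy
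$$\sum_iE\,D(\mu_i\|\nu_i)=\sum_iE\log M_i\le\varepsilon\sum_i\sum_{s\in J_i}E|I_{s,0}|. \tag{12}$$

Let $\bar a_i$ be the mean of $\xi_i$ under $\nu_i$. It is bounded by an absolute constant, and $|\bar a_i|\le2\varepsilon\sum_{s\in J_i}|I_{s,1}|$. Because $\nu_i\le3\gamma_i$, the centered variable $\xi_i-\bar a_i$ is sub-Gaussian under $\nu_i$ with an absolute constant. The variational inequality for relative entropy gives, for all real $\tau$,
$$\tau(a_i-\bar a_i)\le D(\mu_i\|\nu_i)+C\tau^2 .$$
Hence $(a_i-\bar a_i)^2\le CD(\mu_i\|\nu_i)$. Combined with (12), this yields
$$\sum_iEa_i^2\le C\varepsilon\sum_i\sum_{s\in J_i}E\big(|I_{s,0}|+|I_{s,1}|\big). \tag{13}$$

It remains to estimate $I_{s,j}$. Let $m'$ and $v'$ be the linear predictor of site $t_i$ from $B=(K+s)\setminus\{t_i\}$ and its error variance. All of $B$ has been scanned, so $v_i\le v'\le1$ by Lemma 8. Put $\Delta=m_i-m'$. By orthogonality,
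$$\delta:=E\Delta^2=v'-v_i\le1-v_i .$$
Let $\gamma'$ be the normal density with mean $m'$ and variance $v'$. Writing $x=x_{t_i}$, we have
$$\phi_s=\psi(x_B)\,b_{t_i-s}(x)/\gamma'(x),$$
where $\psi$ is bounded and compactly supported. In particular $|m'|\le C$ wherever $\psi\neq0$.

Suppose that $\psi\ne0$ and $|\Delta|\le1$. Then $\gamma_i(x)/\gamma'(x)$ is a bounded factor, not depending on $x$, times $\exp(\alpha x+\alpha'x^2)$, where $|\alpha|+|\alpha'|\le C(|\Delta|+\delta)$. Expand the exponential to third order in its argument. After multiplication by $\xi_i^{\,j}$, the expansion is a polynomial in $x$ of degree at most $7$, which contributes nothing by (8). Bounding the remainder on the support of $b_{t_i-s}$ gives
$$|I_{s,j}|\le C(\Delta^4+\delta^4).$$
This bound is trivial if $\psi=0$. It also holds if $|\Delta|>1$, since $|I_{s,j}|\le1$ always. By the fourth-moment bound of Proposition 9,
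$$E|I_{s,j}|\le C\delta^2\le C(v_i-1)^2 .$$

Substituting into (13) and (11),
$$\mathcal L\ge n+(c-C\varepsilon)\sum_i(v_i-1)^2 .$$
The constants do not depend on $V$, on the order, or on $\varepsilon$. For small $\varepsilon$ we obtain $U_0(X)\ge1$, and (1) gives equality. □

*Remark:* For the simplest cascades there are examples that also resist data-dependent scans. If $f$ is constant, take any non-Gaussian i.i.d. field. If $f=(1-a^2)/|1-ae_u|^2$, place independent symmetric $\pm1$ Markov chains with correlation $a$ on the cosets of $\mathbb Zu$. The entropy of a $\pm1$ variable with variance $v$ is
$$\log2-\sum_{k\ge1}\frac{(1-v)^k}{2k(2k-1)},$$
which is concave and increasing in $v$. As observed in [1, Section 2], the conditional entropies along any scan add up to the joint entropy. Jensen's inequality then gives $U(X)\geq1-a^2=\sigma_f^2$.

## 6 Time Series, Noisy Data, and Non-Mixing Fields

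### A. Time Series

For $d=1$ there are just two raster orders, and the cascades are the autoregressive spectra of finite order. Theorem 1 specializes as follows.

**Corollary 10** *Let $d=1$ and $f,1/f\in L^1$. There is a mixing non-Gaussian process with spectral density $f$ and linear best forward and backward predictors if and only if $f$ is autoregressive of finite order. For every other $f$, the best forward predictor of a mixing, time-reversible, non-Gaussian process is nonlinear.*

### B. Noisy Scandiction

Suppose that the scandictor observes $Y=X+N$, where $N$ is i.i.d. Gaussian noise with mean zero and variance $\delta>0$, independent of $X$. Its predictions are judged against $X$. Denote the resulting scandictability by $U^\delta(X)$.

The noise at the next site is independent of $X$ and of the observations so far. Hence $U^\delta(X)=U(Y)-\delta$ (cf. [3, Section 4.1]). In this setting no regularity of $f$ is needed, and the nonconstant cascades cease to be exceptional.

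**Corollary 11** *Let $f$ be any spectral density which is not a.e. constant. For all $\delta>0$, with at most one exception, every mixing field with spectral density $f$ satisfies*
$$U^\delta(X)\le\exp\Big\{\int\log(f+\delta)\Big\}-\delta,$$
*with equality if and only if $X$ is Gaussian. If $f$ is a cascade there is no exception.*

*Proof:* The field $Y$ is mixing, and its spectral density $f+\delta$ has a bounded reciprocal. Dividing characteristic functions shows that $Y$ is Gaussian if and only if $X$ is. By Theorem 1(a), it suffices to show that $f+\delta$ is a cascade for at most one $\delta\ge0$.

Suppose that $R_i=1/(f+\delta_i)$ are trigonometric polynomials for $\delta_1\ne\delta_2$. Then
$$R_1-R_2=(\delta_2-\delta_1)R_1R_2 .$$
Both have positive degree in any coordinate on which $f$ depends. In that coordinate the right side has larger degree than the left side, a contradiction. □

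### C. Fields that Are Not Mixing

If linkage holds at all large lags, then a random amplitude is the only obstruction, and no ergodic assumption is needed. An example is $d=1$ and $f=|1+ae^{i\lambda}|^2$ with $0<|a|<1$, where $\beta_t=(1-a^2)(-a)^t$ for $t\ge0$.

**Theorem 12** *Suppose that, for a reversal pair with $\Gamma=\mathbb Z^d$, there is $t_0$ such that $\beta_t\ne0$ for all $t>t_0$. Then $U(X)=\sigma_f^2$ if and only if $X$ is distributed as $\sqrt T\,G$, where $G$ is Gaussian with spectral density $f$, and $T\ge0$ is independent of $G$ with $ET=1$.*

*Proof:* For such a mixture, revealing $T$ to the scandictor shows that $U(X)\ge ET\cdot U(G)=\sigma_f^2$, and (1) gives equality.

Conversely, let $U(X)=\sigma_f^2$, so that $(P_1)$ holds. Put $T_t=E[W_t^2|\mathcal F_t]$. Let $a>0$ and let $g$ be a bounded function of finitely many sites preceding $0$. For sufficiently negative $s$, Lemma 3 with $k=2$ gives
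$$E[gW_0^2]=E[g(W'_s)^2]=E[gW_a^2].$$
So $E[T_a|\mathcal F_0]=T_0$. Since $T_a$ and $T_0$ have the same law, strict convexity of $\sqrt{1+x^2}$ forces $T_a=T_0$. Thus $T:=T_0$ is shift-invariant. So is its counterpart $T'$ for $S'$.

Up to null sets, the invariant $\sigma$-field $\mathcal I$ is contained in every $\mathcal F_t$ and $\mathcal F'_t$. This follows by approximating an invariant variable by a function of finitely many sites and shifting these into the past. Expanding in innovations gives
$$E[\xi\eta|\mathcal I]=T\,E[\xi\eta]=T'E[\xi\eta],\qquad \xi,\eta\in\mathcal H .$$
Hence $T=T'$, and $X=0$ on $\{T=0\}$.

Now condition on any event $\{T\in B\}$ of positive probability, with $B\subset(0,\infty)$. The field $X/\sqrt T$ is then stationary with spectral density $f$. Its innovations are $W/\sqrt T$ and $W'/\sqrt T$, and they satisfy $(P_2)$. By the proof of Theorem 2 from Step 2 onward, it is Gaussian. Its law does not depend on $B$, which proves the claim. □

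## 7 Future Directions

1. *Data-dependent scans of cascades.* We do not know whether $U_0$ can be replaced by $U$ in Theorem 1(b), beyond the cases in the remark closing Section 5. Our estimate of $E\Delta^4$ uses a fixed order, whereas an adaptive scan could react to rare, very large values.

2. *Non-minimal spectra.* Theorem 2 needs only $\log f\in L^1$, but the list of exceptions grows when $1/f\notin L^1$. The first difference of an i.i.d. sequence, for example, has linear predictors in both directions.

3. *The size of the gain.* It would be useful to bound $\sigma_f^2-U(X)$ from below in terms of a mixing rate and a distance from Gaussianity.

## Appendix

### A. Proof of Proposition 9

*Existence and covariance.* Let $V$ be finite and let $t$ be its last site in some raster order. At most one factor $1+\varepsilon\phi_s$ of (10) involves $x_t$, since $t$ must then be the last site of $K+s$. If there is such a factor, Lemma 8 gives
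$$1\le v(t|V\setminus\{t\})\le v(t|(K+s)\setminus\{t\})\le1 .$$
The two linear predictors therefore coincide, and so do the two Gaussian conditional densities of $x_t$. The product of this density with $\phi_s$ is $b_{t-s}(x_t)$ times a function of the other variables. By (8), the factor does not affect integrals against $1$, $x_t$ and $x_t^2$.

It follows that integrating out $x_t$ turns $\mu_V$ into $\mu_{V\setminus\{t\}}$, and that the conditional mean and variance of $x_t$ are the Gaussian ones. By induction, $\mu_V$ is a probability density with mean zero and covariance $\Sigma_V$.

If $V'\subsetneq V$ is convex, some extreme point of $V$ lies outside $V'$. This point is the unique maximizer on $V$ of a primitive integer functional, so it is last in some raster order. Removing such points one at a time shows that $\mu_{V'}$ is a marginal of $\mu_V$. Kolmogorov's extension theorem now gives a stationary field with spectral density $f$. Its density on $K$ is $\gamma_K(1+\varepsilon\phi)$, which differs from $\gamma_K$ but has the same mean and covariance. Hence the field is not Gaussian.

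*Fourth moments.* The Hessian of $\log(1+\varepsilon\phi_s)$ has norm at most $C\varepsilon$, and each site belongs to $|K|$ translates of $K$. For small $\varepsilon$, the Hessian of $-\log\mu_V$ is therefore at least $I/(2\kappa)$, uniformly in $V$. For a density with this property, the Brascamp–Lieb inequality [14] gives
$$\mathrm{Var}\,F\le2\kappa\,E|\nabla F|^2 \tag{A.1}$$
for every smooth square-integrable $F$. For $\xi=\sum a_tX_t$ we obtain
$$\mathrm{Var}(\xi^2)\le8\kappa\Big(\sum a_t^2\Big)E\xi^2\le8\kappa^2(E\xi^2)^2 .$$

*Mixing.* Let $F$ be a bounded smooth function of finitely many sites, with bounded gradient. By (A.1), for finitely supported $\{a_t\}$,
$$\mathrm{Var}\Big(\sum a_t\,F\circ\theta_t\Big)\le C_F\sum a_t^2 .$$
Given $g\in L^2$, take $a_t=\mathrm{Cov}(F\circ\theta_t,g)$ on an arbitrary finite set. The Cauchy–Schwarz inequality gives $\sum a_t^2\le C_F\,\mathrm{Var}\,g$. These covariances are thus square-summable over $\mathbb Z^d$, and tend to zero. Since such $F$ are dense in $L^2$, the field is mixing. □
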